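# Muon Can Learn to Share: How Warm-Up Makes Spectral Descent Generalize Compositionally

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is thought to pay for its speed with the simplicity bias of gradient descent, and therefore to miss structure shared between tasks. We determine what momentum-free Muon (Spectral GD) learns in wide modular linear networks of any depth, from Gaussian initialization, and find the opposite. Regard a task as a word in the names of the modules it uses. With one task per step and an exponential warm-up, Spectral GD learns exactly the tasks in the subgroup of the free group generated by the training tasks. These are the tasks whose targets the training data determine. Gradient flow lacks this property: on a problem with four training tasks, it fits the data and misses a determined task from every small initialization scale. We also solve a full-batch version of the routing task on which Spectral GD was reported to fail. On a cycle of $M$ domains, with the sum of the learning rates fixed, generalizing takes $\exp(\Omega(M^2))$ steps under every non-increasing schedule and $O(M^2\log M)$ steps with warm-up.

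## 1 Introduction and Background

An optimizer decides which of the many solutions that fit the data a network reaches. Dragutinović, Zhang and Ranganath [1] argue that Muon [2] chooses badly when tasks share structure. Gradient descent (GD) learns components one after another, while Muon learns them together. In the routing task of Saxe et al. [3], they observe that SGD transfers to unseen pairs of input and output domains and that simplified Muon does not. They attribute this to orthogonalization, which removes the speed advantage of shared pathways, and ask whether a curriculum can repair it.

Their theorems cannot settle this question, because they assume weights that are aligned from the start. Whether two tasks share a representation is itself a question about alignment. We analyze that process from unaligned weights. Our contributions are:

- We characterize the unseen tasks that Spectral GD with warm-up learns, for any depth and any set of training tasks. It learns every task that the data determine and outputs zero on the others (Section 2).
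- We prove a separation in the direction opposite to the one expected. Full-batch Spectral GD finds a shared representation that gradient flow misses (Section 3).
- We solve the routing task. Its test error is controlled by the spectral gap of the task graph and by the number of times the weights double during training (Section 4).

In these networks, tasks align their representations only while they grow together. Orthogonalization makes all tasks grow together, but a constant learning rate skips most of the growth in its first step. Warm-up restores that growth, and so provides a curriculum of the kind asked for in [1].

**Spectral GD.** If $G=USV^\top$ is a compact SVD, put $\operatorname{orth}(G)=UV^\top$, with $\operatorname{orth}(0)=0$. Spectral GD updates each weight matrix by
$$W(n+1)=W(n)-\eta_n\operatorname{orth}(\nabla_W\mathcal L).$$
This is Muon with exact orthogonalization and no momentum. It is the optimizer used in the theory and in the routing experiment of [1].

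## 2 Modular Linear Networks: Spectral GD Learns Every Determined Task

**Model.** There are $L\ge2$ layers, and layer $i$ has its own finite set $\mathcal A_i$ of modules. Module $a$ has a matrix $W_a$. Its size is $H\times k$ in the first layer, $H\times H$ in hidden layers, and $k'\times H$ in the last layer, with $k'\ge k$. Entries start as independent $\mathcal N(0,\varepsilon^2/H)$ variables. A *task* is a word $w=w_1\cdots w_L$ with $w_i\in\mathcal A_i$. On this task the network computes $F_w=W_{w_L}\cdots W_{w_1}$.

**Task.** The target is
$$Y_w=O_{w_L}\,\Sigma\,O_{w_{L-1}}\cdots O_{w_1}.$$
Here $\Sigma$ is a positive definite $k\times k$ matrix. The $O_a$ are orthogonal $k\times k$ matrices, except in the last layer, where they are $k'\times k$ with orthonormal columns. The hidden $O_a$ commute with $\Sigma$.

Taking $\Sigma=I$ gives compositions of arbitrary unknown orthogonal maps. Taking one hidden module, with $O_a=I$, gives the routing task.

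Training uses a set $S$ of tasks with weights $p_w>0$. For whitened inputs, the loss on a batch $B\subseteq S$ is $\frac12\sum_{w\in B}p_w\|F_w-Y_w\|_F^2$.

Let $K$ be the subgroup generated by $S$ in the free group on the module names, and let $\bar S$ be the set of tasks that lie in $K$. With encoders $e_j$, hidden module $h$ and decoders $d_o$, for example,
$$e_1hd_2=(e_1hd_1)(e_2hd_1)^{-1}(e_2hd_2).$$
So in the routing task, $\bar S$ contains every pair as soon as the graph of trained pairs is connected. In general, $\bar S$ is the set of tasks whose targets are determined by the training targets, for orthogonal teachers in every dimension (Lemma B.2).

**Theorem 1 (Spectral GD on modular networks, informal).** *Train on one task per step. Increase the learning rate geometrically for order $\log(1/\eta)$ steps, then hold it at $\eta$ for order $1/\eta$ steps. In the limit of large width,*
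$$F_w=Y_w+O(\eta)\quad\text{for } w\in\bar S,\qquad F_w=0\quad\text{for }w\notin\bar S.$$

The formal statement, Theorem B.1, also covers full-batch training for a class of training sets.

The proof identifies the representations as well. After layer $i$, two training tasks use nearly the same hidden subspace if their first $i$ letters lie in the same coset of $K$, and orthogonal subspaces otherwise. The optimizer thus carries out Stallings folding [4], a rule for merging states that also underlies the inference of reversible automata [5].

## 3 Learning One Thing at a Time Can Prevent Sharing

**Task.** Take $L=3$, $k=k'=1$, and all targets equal to $1$. Train on two frequent tasks and two rare ones:
$$e_1a_1d,\quad e_2a_2d\quad(\text{weight }1),\qquad\qquad e_1by,\quad e_2by\quad(\text{weight }q).$$
The rare tasks show that the two encoders are interchangeable. They determine the test task
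$$w^*=e_1a_2d=(e_1by)(e_2by)^{-1}(e_2a_2d).$$

**Theorem 2 (A reversed separation, informal).** *Fix a small $q>0$ and let the width tend to infinity. Full-batch Spectral GD with warm-up learns $w^*$, with error exponentially small in the number of steps. Gradient flow reaches zero training loss, but its error on $w^*$ stays above a positive constant, however small the initialization.*

Gradient flow fits the frequent tasks first, with a separate representation for each encoder. It later fits the rare tasks without merging the two. Its sequential learning is what prevents sharing here. A warm-up does not help, since a schedule only reparameterizes the time of a flow. The proof is in Appendix C.

## 4 Why Spectral GD Fails on the Routing Task Without Warm-Up

**Setup.** There are $M$ encoders, one hidden matrix and $M$ decoders, trained with the full batch. The trained pairs form a connected edge-transitive bipartite graph with spectral gap $\delta$. In [1] the graph is a cycle, for which $\delta=1-\cos(\pi/M)$. We start with orthogonal encoders and decoders of scale $\varepsilon$ and a zero hidden matrix, which makes the dynamics solvable at finite width. Define
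$$\Lambda=\sum_{n=1}^{N-1}\frac{\eta_n}{\varepsilon+\eta_1+\dots+\eta_n}.$$
This sum measures the growth of the weights on a logarithmic scale, with each step counting for at most one.

**Theorem 3 (Routing dynamics, informal).** *Fix the sum of the learning rates, large enough to fit the data. Up to an error of the order of the largest step, the test error is $\exp(-\Theta(\delta\Lambda))$.*

Appendix D gives the formal statement and proves three consequences.

- In the flow limit with vanishing initialization, Spectral GD generalizes to every pair.
- Every non-increasing schedule has $\Lambda\le1+\log N$. For $M=7$, as in [1], and a constant learning rate equal to $\varepsilon$, the error is $N^{-0.198\ldots+o(1)}$. By contrast, each step of a doubling warm-up adds at least $1/2$ to $\Lambda$.
- For $M=7$ and $k=4$, the hidden matrix has rank $28$ whether or not the network generalizes. A high rank is therefore not evidence of memorization.

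## 5 Discussion

Losing the sequential learning of GD need not mean losing a bias toward simple solutions. In modular linear networks, Spectral GD has a bias of its own: it merges exactly the representations that the data show to be interchangeable. The learning-rate schedule decides how far this merging proceeds.

**Limitations and Future Work.** Theorems 1 and 2 take the width to infinity first, and give no bound on the width needed. We do not treat momentum or nonlinear modules. The proof of Theorem 1 does not cover arbitrary batches, and that case remains open. Theorem 3 uses the full batch and a special initialization, whereas the experiment in [1] samples examples. It gives a mechanism sufficient for the reported failure, and does not rule out a further effect of sampling noise.

## References

[1] S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.

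[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] A. Saxe, S. Sodhani, S. Lewallen. The neural race reduction: Dynamics of abstraction in gated networks. ICML, 2022.

[4] J. Stallings. Topology of finite graphs. Invent. Math. 71, 1983.

[5] D. Angluin. Inference of reversible languages. J. ACM 29, 1982.

[6] B. Vasudeva et al. How Muon's spectral design benefits generalization: A study on imbalanced data. 2026.

[7] J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. 2026.

[8] C. Kang et al. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. 2026.

[9] M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.

[10] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

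[11] L. van Rossem, A. Saxe. Algorithm development in neural networks: Insights from the streaming parity task. ICML, 2025.

[12] H. Rydel. A spectral theory of compositional learning. arXiv:2609.33708, 2026.

[13] L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. Comm. Pure Appl. Math., 2024.

[14] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math. 104, 1991.

[15] J. Mingo, R. Speicher. *Free Probability and Random Matrices.* Springer, 2017.

[16] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

## A Extended Related Work

**Understanding Muon.** Equal growth of singular values is studied in [1, 6, 7, 8], and margin maximization in [10]. These works do not address unseen compositions. Closest to Section 4 is [9]. It observes that the effective initialization scale of Muon is the larger of $\varepsilon$ and the step size. It derives, in toy factorization problems, power laws for alignment whose exponent depends on a spectral gap. It also uses a small first step to speed up alignment. Theorem 3 is a rigorous counterpart of those observations for task graphs and general schedules.

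**Shared representations.** Our model is a gated deep linear network in the sense of [3], which analyzes gradient flow from decoupled initial weights. Rydel [12] studies compositional inference in linear networks, including the role of linking evidence. Van Rossem and Saxe [11] describe generalization in recurrent networks as the merging of automaton states, through an effective model of two interacting representations. We know of no earlier theorem that identifies the merged automaton from the training dynamics for an arbitrary set of tasks.

**Tools.** Lemma B.2 consists of classical arguments from [4], including Stallings' proof of M. Hall's theorem. The wide limit uses Voiculescu's Fock model [14, 15]. A related limit for GD on one chain of layers appears in [13]. We also use Doeblin's coupling, the entropy potential of mirror descent, the conservation laws of gradient flow [16], and Łojasiewicz's length argument.

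## B Theory on Modular Linear Networks

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\hat u=u/|u|$. Positive constants $c,C$ may change from line to line.

Call a batch *simple* if, for each module, the tasks of the batch that use it either all agree before it or all agree after it. Single tasks are simple. So is every batch when $L=2$, and so is the training set of Section 3.

**Theorem B.1.** *Fix $S$, its weights, the teacher, $\rho>1$, and $\kappa\in(0,1]$. Let $\varepsilon=\kappa\eta_0$.*

*(a) Use one task per step, in a fixed order in which every training task occurs in every $Q$ consecutive steps. There are $C,T,\eta_*>0$ such that the following holds for all $\eta<\eta_*$ outside a countable set and all $N_1\ge C\log(1/\eta)$. Let $\eta_n=\eta\min(\rho^{n-N_1},1)$ and $N=N_1+\lceil T/\eta\rceil$. Then each $F_w(N)$ converges in probability as $H\to\infty$. Its limit is within $C\eta$ of $Y_w$ if $w\in\bar S$, and is zero otherwise.*

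*(b) Suppose $\Sigma=I$, $k'=k$, and $S$ is simple. Use the full batch and $\eta_n=(\rho-1)\rho^n/(\rho^N-1)$. For all large $N$ the same conclusion holds, with error $C\theta^N$ for a constant $\theta<1$.*

### B.1 Cosets

A *position* is a pair $(w,i)$ with $w\in S$ and $0\le i\le L$. Its *state* is the coset $Kw_1\cdots w_i$. The *transitions* of a task $w$ are the pairs $(Kw_1\cdots w_{i-1},w_i)$. We write $e\in w$ when $e$ is one of them.

**Lemma B.2.**

1. *Let $\approx$ be an equivalence relation on the positions of each level $i$, with one class at level $0$ and one at level $L$. Suppose that whenever $w_i=w_i'$, we have $(w,i-1)\approx(w',i-1)$ if and only if $(w,i)\approx(w',i)$. Then positions with the same level and state are equivalent.*
2. *If $w\in\bar S$, the indicator vector of its transitions is an integer combination of those of the training tasks.*
3. *A task $w$ lies in $\bar S$ if and only if, for every $k$, any two teachers with $\Sigma=I$ and $k'=k$ that agree on $S$ also agree on $w$.*

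*Proof.* (1) Identify the classes at levels $0$ and $L$ as one base point. Each letter $a\in\mathcal A_i$ defines a partial injection on classes, sending the class of $(w,i-1)$ to that of $(w,i)$ when $w_i=a$. Extend these injections to permutations. Every training word fixes the base point, so all of $K$ does. The class of $(w,i)$ is the image of the base point under $w_1\cdots w_i$, and hence depends only on the coset.

(2) Write $w$ as a product of training words and their inverses, and follow this product through the cosets. Free reduction removes backtracking steps. It does not change the signed number of uses of any transition.

(3) The map $w\mapsto Y_w$ extends to an anti-homomorphism of the free group, and two such maps agree on a subgroup. This proves one direction.

Now let $w\notin K$. On the finite set of cosets visited by $S\cup\{w\}$, extend each partial injection $g\mapsto ga$ to a permutation, and let $O_a$ be its matrix. The training targets fix the basis vector of $K$, while $Y_w$ moves it to a different basis vector. Conjugate every $O_a$ by the reflection that negates the basis vector of $K$. This preserves the training targets and changes $Y_w$. ∎

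### B.2 The wide limit

Let $\mathcal H$ be the Hilbert space with an orthonormal basis $[s]$ indexed by finite strings. A string starts with a *root*, which is $a$ for some $a\in\mathcal A_1$ or $a^{-1}$ for some $a\in\mathcal A_L$. It continues with hidden letters and their inverses, without cancellation.

For a hidden letter $a$, define
$$C_a[s]=[sa]+[s']\quad\text{if }s=s'a^{-1},\qquad\qquad C_a[s]=[sa]\quad\text{otherwise}.$$
Put $C_a=[a]$ in the first layer and $C_a=[a^{-1}]^\top$ in the last. Every $C_a$ has nonnegative entries and norm at most $2$.

The *scalar model with target $\sigma$* has weights $X_a$, with $X_a(0)=\varepsilon C_a$. Its predictions, forward vectors and backward vectors are
$$f_w=X_{w_L}\cdots X_{w_1},\qquad u_{w,i}=X_{w_i}\cdots X_{w_1},\qquad v_{w,i}=(X_{w_L}\cdots X_{w_{i+1}})^\top,$$
with $u_{w,0}=v_{w,L}=1$. On the batch $B_n$, the negative gradient for $a\in\mathcal A_i$ is
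$$\sum_{w\in B_n,\ w_i=a}p_w(\sigma-f_w)\,v_{w,i}u_{w,i-1}^\top.\tag{1}$$
For a simple batch it has rank at most one, so Spectral GD just normalizes it.

**Lemma B.3.** *In either setting of Theorem B.1, run the scalar model for each eigenvalue $\sigma$ of $\Sigma$, and let $\Pi_\sigma$ be the corresponding eigenprojection. Suppose that before step $N$, every module used by a batch has a nonzero gradient. Then, in probability,*
$$F_w(N)\longrightarrow\sum_\sigma f_w^\sigma(N)\,O_{w_L}\Pi_\sigma O_{w_{L-1}}\cdots O_{w_1}.$$

*Proof.* We use the asymptotic freeness of Gaussian matrices [14, 15], in the following form. Take independent $H\times H$ matrices with independent $\mathcal N(0,1/H)$ entries. Their norms are bounded in probability. The normalized trace of any fixed monomial $m$ in them and their transposes converges in probability to $\langle[r],m(C)[r]\rangle$, where $r$ is any root.

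Call a vector *initial* if it is a monomial in the initial hidden matrices and their transposes, applied to a column of an initial first-layer matrix or to a row of an initial last-layer matrix. These columns and rows are independent Gaussian vectors. By concentration of quadratic forms, the inner product of two initial vectors converges to the corresponding limiting trace, times a power of $\varepsilon$, if they come from the same column or row. Otherwise it converges to zero.

The operators $\varepsilon C_a\otimes O_a$ have exactly these inner products. Indeed, $\langle[r'],m(C)[r]\rangle$ vanishes unless $r=r'$ and $m$ reduces to the identity in the free group, and in that case the orthogonal factors cancel. If $k'>k$, we work in $\mathcal H\otimes\mathbb R^{k'}$, extend the hidden $O_a$ by the identity, and complete the last-layer $O_a$ to orthogonal matrices. The added coordinates receive no input and no update.

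Spectral GD started from these operators has weights $\sum_\sigma X_a^\sigma\otimes\Pi_\sigma O_a$, with $O_a\Pi_\sigma$ in the last layer. To see this, note that the gradient has the same form. Its summands have mutually orthogonal row spaces and column spaces, so orthogonalization acts on each $X_a^\sigma$ separately.

It remains to pass to the limit. At every width, each gradient factors as $XZ^\top$, where $X$ and $Z$ have $k$ columns. In the limiting model both factors have full column rank. Near such a point,
$$\operatorname{orth}(XZ^\top)=X(X^\top X)^{-1/2}\operatorname{orth}\!\big((X^\top X)^{1/2}(Z^\top Z)^{1/2}\big)(Z^\top Z)^{-1/2}Z^\top .$$
By induction on the step, $F_w(N)$ is therefore a function of finitely many inner products of initial vectors. This function does not depend on $H$ and is continuous at their limits. ∎

Let $\mathcal H_g$ be the span of the strings whose value in the free group lies in the coset $g$. These subspaces are mutually orthogonal. At initialization, the weights respect them in the following sense:

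- a first-layer weight $X_a$ lies in $\mathcal H_{Ka}$;
- a hidden weight $X_a$ maps $\mathcal H_g$ into $\mathcal H_{ga}$;
- a last-layer weight has $X_a^\top\in\mathcal H_{Ka^{-1}}$.

For $w\in S$ we have $Kw=K$, so $u_{w,i}$ and $v_{w,i}$ both lie in $\mathcal H_{Kw_1\cdots w_i}$. The updates (1) therefore preserve these three properties. Consequently
$$f_w(n)=0\qquad\text{for all }n\text{ and all }w\notin\bar S.\tag{2}$$

### B.3 Warm-up merges equal states

**Lemma B.4.** *In the scalar model, let $\eta_n=\eta_0\rho^n$ for $n\le N_1$, and let $0<\varepsilon\le\eta_0$. Suppose that the batches are simple, that each training task occurs in every $Q$ consecutive batches, and that $\sigma-f_w(n)\ge c_0>0$ for $w\in S$ and $n<N_1$.*

*Then all modules used have nonzero gradients. Moreover, there are unit vectors $x_g\in\mathcal H_g$ such that, for every position $(w,i)$ with $0<i<L$ and state $g$,*
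$$|\hat u_{w,i}(n)-x_g|+|\hat v_{w,i}(n)-x_g|\le C\theta^n\qquad(n\le N_1).$$
*The constants $C$ and $\theta\in(1/\rho,1)$ do not depend on $N_1$, $\eta_0$, $\varepsilon$ or the order of the batches.*

*Proof.* Inequalities between vectors or operators are entrywise. All times are at most $N_1$, and all constants are uniform in the sense of the statement.

**Positivity.** By (1), all weights are nonnegative and nondecreasing. The forward and backward vectors are nonzero initially, so the gradients used are nonzero. The update of $a\in\mathcal A_i$ has the form
$$\eta_n\sum_{w\in B_n,\ w_i=a}c_{w,i}(n)\,\hat v_{w,i}(n)\,\hat u_{w,i-1}(n)^\top,\qquad 0<c_{w,i}(n)\le1.\tag{3}$$

**All tasks grow together.** We have $\|X_a(n)\|\le2\varepsilon+\sum_{m<n}\eta_m\le C\eta_n$. We claim that $|u_{w,i}(n)|\ge c\eta_n^i$ for $n\ge iQ$, by induction on $i$.

Choose $m\in[n-Q,n-1]$ with $w\in B_m$. The update of $w_i$ at step $m$ is $\eta_myz^\top$, with nonnegative unit vectors $y,z$. If the tasks that use $w_i$ share their prefix, then $z=\hat u_{w,i-1}(m)$. Otherwise $z$ is the normalization of $\sum_{w'}p_{w'}(\sigma-f_{w'})u_{w',i-1}(m)$, whose terms have comparable norms by induction. In both cases $z\ge c\,\hat u_{w,i-1}(m)$. Monotonicity gives
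$$u_{w,i}(n)\ge\eta_m\langle z,u_{w,i-1}(m)\rangle\,y\ge c\eta_n^i\,y,$$
which proves the claim. The same argument applies to backward vectors. Thus, for $n\ge n_0=LQ$,
$$|u_{w,i}(n)|\asymp\eta_n^i,\qquad |v_{w,i}(n)|\asymp\eta_n^{L-i},\qquad c_{w,i}(n)\ge c.\tag{4}$$

**Vectors in the same state overlap.** A *slot* $\alpha$ is a position with $0<i<L$, together with a choice of forward or backward. Let $x_\alpha(n)$ be its normalized vector. Write $\alpha\succeq\beta$ if there are constants $J$ and $c_j>0$ with
$$x_\alpha(m+j)\ge c_j\,x_\beta(m)\qquad\text{for all } m\ge n_0,\ j\ge J.$$
This relation is transitive, and it is reflexive by monotonicity and (4). By (3) and (4), the two slots of a position dominate each other, because their task is trained within any $Q$ steps.

Call two positions of the same level equivalent if their slots dominate each other. At levels $0$ and $L$, call all positions equivalent. Suppose $w_i=w_i'=a$, $i<L$, and the positions at level $i-1$ are equivalent. Then for large $j$,
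$$u_{w,i}(m+j)=X_a(m+j)\,u_{w,i-1}(m+j)\ge c_jX_a(m)\,u_{w',i-1}(m)=c_j\,u_{w',i}(m),$$
and likewise with $w,w'$ exchanged. So the positions at level $i$ are equivalent. Backward vectors give the converse. By Lemma B.2(1), any two slots with the same state dominate each other.

**A random walk into the past.** Summing (3), with $a=w_i$, gives
$$\hat u_{w,i}(n)=\frac{\varepsilon C_au_{w,i-1}(n)}{|u_{w,i}(n)|}+\sum_{m<n}\ \sum_{w'\in B_m,\ w_i'=a}\frac{\eta_mc_{w',i}(m)\langle\hat u_{w',i-1}(m),u_{w,i-1}(n)\rangle}{|u_{w,i}(n)|}\ \hat v_{w',i}(m).$$
Backward vectors have the analogous expansion. Let $n\ge n_0$. The first term is nonnegative and has norm at most $C\rho^{-n}$. The coefficients lie in $[0,C\rho^{m-n}]$, and they vanish unless the two states agree. By the triangle inequality, their sum $s$ lies in $[1-C\rho^{-n},C]$.

Define a Markov chain on pairs (slot, time). It jumps with these coefficients, divided by $\max(1,s)$, and is killed with the remaining probability. Assign the zero vector to a killed chain. Then $x_\alpha(n)$ dominates the expected vector after one jump.

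Since the chain visits each time at most once,
$$\Pr(\text{it jumps from a time}>m+j\text{ to a time}\le m)\le C\rho^{-j},\qquad\Pr(\text{it is killed at a time}>m)\le C\rho^{-m}.\tag{5}$$

Fix a state, and draw a directed graph on its slots. Join forward $(w,i)$ to backward $(w',i)$ if $w_i=w_i'$. Join backward $(w,i)$ to forward $(w',i)$ if $w_{i+1}=w_{i+1}'$. The two slots of a position are joined in both directions, so the strongly connected components, over all states, partition the positions. This partition satisfies the hypothesis of Lemma B.2(1). Hence the graph of each state is strongly connected.

Call $(\beta,m)$ *active* if the task of $\beta$ lies in $B_m$. Let $\alpha\to\beta$ be an edge, and let $(\beta,m)$ be active with $m\ge n_0$. By (4) and the overlap just proved, the jump from $(\alpha,m+j)$ to $(\beta,m)$ has probability at least $c_j$ for $j\ge J$.

Now follow a path of length at most $2|S|$, choosing active times along it. For all slots $\alpha,\beta$ of the state and all $j\ge J_1=2|S|(J+Q)$, the chain from $(\alpha,m+j)$ visits an active $(\beta,m)$ with probability at least $c_j'>0$.

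By (5), there are constants $J_2$ and $m_0\ge n_0$ with the following property. For $m\ge m_0$, a chain started at any time at least $m+J_1$ visits the window $[m+J_1,m+J_1+J_2]$ with probability at least $1/2$. It therefore visits a given active $(\beta,m)$ with probability at least a constant $c_1>0$, wherever it starts.

**Coupling.** For $\vartheta\in(1/\rho,1)$, let $A$ be the maximum of
$$\vartheta^{-\min(n,n')}\big(1-\langle x_\alpha(n),x_{\alpha'}(n')\rangle\big)$$
over the slots of the state and all times. Take a maximizing pair, with $n\le n'$. If $n<m_0+J_1+Q$, then $A\le C$.

Otherwise choose an active $(\beta,m)$ with $n-J_1-Q<m\le n-J_1$. Run independent chains from the two points until each reaches a time at most $m$ or is killed. By positivity and independence, the inner product at the start is at least the expected inner product at the end.

With probability at least $c_1^2$, both chains stop at $(\beta,m)$, and the final inner product is $1$. Let $V$ be the larger of the two overshoots below $m$, with $V=0$ if a chain is killed. Then
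$$A\vartheta^n\le C\rho^{-m}+A\vartheta^m\big(\mathbb E\,\vartheta^{-V}-c_1^2\big).$$
By (5), $\Pr(V\ge j)\le C\rho^{-j}$. We may therefore fix $\vartheta$ in advance so close to $1$ that
$$\vartheta^{-J_1-Q}\big(\mathbb E\,\vartheta^{-V}-c_1^2\big)\le1-c_1^2/2.$$
This gives $A\le C$. Take $\theta=\sqrt\vartheta$ and $x_g=x_\alpha(N_1)$ for any slot $\alpha$ of $g$. ∎

### B.4 Proof of Theorem B.1

By Lemma B.3 and (2), it suffices to treat the scalar model and tasks in $\bar S$.

Put $x_K=1\in\mathbb R$ at levels $0$ and $L$. Given *gains* $\gamma_e$ on the transitions of the training tasks, define
$$\bar X_a=\sum_{e=(g,a)}\gamma_e\,x_{ga}x_g^\top,\qquad \xi=\max_a\|X_a-\bar X_a\|.$$
By Lemma B.2(2), a task $w\in\bar S$ uses only training transitions. The weights $\bar X_a$ therefore predict $\prod_{e\in w}\gamma_e$ on it.

Under the hypotheses of Lemma B.4, the update of $a$ at a warm-up step $m$ is $\eta_m(x_{ga}x_g^\top+O(\theta^m))$, where $(g,a)$ is the transition used. Let $\gamma_e(N_1)$ be the sum of $\eta_m$ over the steps $m<N_1$ that use $e$. Since $\rho\theta>1$,
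$$\xi(N_1)\le C\eta_{N_1}\theta^{N_1}.\tag{6}$$

**Part (b).** For $n<N$ we have $f_w(n)\le(2\eta_0+1/\rho)^L$, which is bounded away from $1$ for large $N$. So Lemma B.4 applies with $N_1=N$. All gains equal $\sum_{n<N}\eta_n=1$, and (6) proves the claim.

**Part (a): setup.** During warm-up, $f_w\le(C\eta)^L\le\sigma/2$, so Lemma B.4 applies. Let $w^n$ be the task at step $n$ and $s_n=\operatorname{sign}(\sigma-f_{w^n})$.

Until some $s_n$ vanishes, the weights equal $\eta$ times operators determined by $N_1$ and the earlier signs. Each finite sign sequence therefore produces a zero residual for at most one $\eta$. We exclude these countably many values.

For $n\ge N_1$, set $\gamma_e(n+1)=\gamma_e(n)+\eta s_n\mathbf 1\{e\in w^n\}$, and write
$$\mu=\min_e\gamma_e,\qquad z_e=\log(\gamma_e/\sigma^{1/L}),\qquad \ell_w=\sum_{e\in w}z_e.$$
Let $\mathcal N$ be the space of vectors $\zeta$ with $\sum_{e\in w}\zeta_e=0$ for all $w\in S$. For $\zeta\in\mathcal N$, define
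$$\Phi_\zeta=\sum_e\gamma_e\big(\exp(\zeta_e-z_e)-1-(\zeta_e-z_e)\big)\ge0.$$
Its first and second derivatives in $\gamma_e$ are $z_e-\zeta_e$ and $1/\gamma_e$. If there are $E$ transitions, then $\Phi_0(N_1)\le E\sigma^{1/L}$. Choose $G$ so that $\Phi_0\le E\sigma^{1/L}+1$ implies $\max_e\gamma_e\le G$.

**The merged states persist.** Fix $T$. We claim that, for small $\eta$ and $N_1\ge C\log(1/\eta)$, every $n=N_1+j\le N$ satisfies
$$\max_e\gamma_e\le G,\qquad\mu\ge c\min\{(j+1)\eta,1\},\qquad\xi\le\eta^2,\tag{7}$$
with $c$ independent of $T$. This holds at $j=0$. Assume it up to step $n$. Then $f_w=\prod_{e\in w}\gamma_e+O(\eta^2)$ on $\bar S$, and
$$\sum_{m=N_1}^n\frac{\eta}{\mu(m)}\le C\big(\log(1/\eta)+T\big).\tag{8}$$

For a unit vector $u\in\mathcal H_g$ and a transition $e=(g,a)$, we have $X_au=\gamma_e\langle x_g,u\rangle x_{ga}+O(\xi)$. Since $\xi/\mu=O(\eta)$, induction along the task shows that its forward and backward vectors are nonzero, with directions within $C\xi/\mu$ of the corresponding $x_g$. Hence
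$$\xi(n+1)\le\big(1+C\eta/\mu(n)\big)\,\xi(n).$$
By (6) and (8), $\xi(n+1)\le C\theta^{N_1}\eta^{-C}\exp(CT)\le\eta^2$.

A gain decreases only when $f_{w^n}>\sigma$. In that case it is at least $\sigma/(2G^{L-1})$ before the step, and at least half of that afterwards. A gain that has never decreased is at least $\eta(\rho^{-Q}+\lfloor j/Q\rfloor)$ at time $N_1+j$. This gives the lower bound in (7).

Finally, $s_n$ is opposite to the sign of $\ell_{w^n}$ unless $|\ell_{w^n}|=O(\eta^2)$. Taylor's formula gives, for every $\zeta\in\mathcal N$,
$$\Phi_\zeta(n+1)\le\Phi_\zeta(n)-\eta|\ell_{w^n}|+C\eta^2/\mu(n).\tag{9}$$
By (8), the error terms sum to at most $1$ for small $\eta$. Taking $\zeta=0$ gives the upper bound in (7) and completes the induction.

**The gains converge.** For $j\ge1/\eta$, all gains lie in $[c,G]$. On this box,
$$\Psi:=\inf_{\zeta\in\mathcal N}\Phi_\zeta\ \asymp\ \operatorname{dist}(z,\mathcal N)^2\ \asymp\ \max_{w\in S}\ell_w^2.$$
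For the first upper bound, take $\zeta$ to be the projection of $z$. For the first lower bound, use $\exp(x)-1-x\ge c\min(x^2,|x|)$. The second comparison is equivalence of norms on the quotient by $\mathcal N$.

Within $Q$ steps every task is trained, and each $\ell_w$ changes by $O(\eta)$. So (9) implies
$$\Psi(n+Q)\le\Psi(n)-c\eta\sqrt{\Psi(n)}+C\eta^2,\qquad\Psi(n+1)\le\Psi(n)+C\eta^2.$$
Thus $\sqrt\Psi$ falls by at least $c'\eta$ every $Q$ steps until it is $O(\eta)$, and it then remains $O(\eta)$. These constants, and the bound $\Psi\le E\sigma^{1/L}+1$, do not depend on $T$.

For a large enough fixed $T$, we obtain $\ell_w(N)=O(\eta)$ on $S$. Lemma B.2(2) extends this to $\bar S$. Hence $f_w(N)=\sigma+O(\eta)$ on $\bar S$. ∎

## C Theory on the Separation from Gradient Flow

**Theorem C.1.** *Consider the problem of Section 3. For every $q>0$, Theorem B.1(b) applies to it and $w^*\in\bar S$.*

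*For every sufficiently small $q>0$, there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. At each time $t$, the predictions of gradient flow converge in probability, as $H\to\infty$, to limits $f_w(t)$. These satisfy*
$$\lim_{t\to\infty}f_w(t)=1\quad(w\in S),\qquad\limsup_{t\to\infty}f_{w^*}(t)\le1-c.$$

*Proof.* The training set is simple, and Section 3 writes $w^*$ as an element of $K$. This proves the first statement.

**Reduction.** By time $t$, gradient flow moves at most $\sqrt{t\mathcal L(0)}$ in Frobenius norm. Its vector field is bounded and Lipschitz on sets of bounded operator norm, uniformly in $H$. Euler's method therefore approximates the flow uniformly in $H$. The predictions of the Euler iterates are polynomials in inner products of initial vectors. As in Lemma B.3, the predictions converge to those of gradient flow in the scalar model.

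That model is symmetric under exchanging the indices $1$ and $2$. Put
$$u_\pm=\frac{X_{e_1}\pm X_{e_2}}{\sqrt2},\qquad A_\pm=\frac{X_{a_1}\pm X_{a_2}}{\sqrt2},\qquad B=X_b.$$
Write $d,y$ for the decoder vectors, and set $f_\pm=d^\top A_\pm u_\pm$. The frequent tasks have prediction $F=(f_++f_-)/2$, and the rare tasks have prediction $G=y^\top Bu_+/\sqrt2$. The test prediction is
$$f_{w^*}=F-f_-.$$
With $r=1-F$ and $s=1-G$, the dynamics are the gradient flow of $\mathcal L=r^2+qs^2$:
$$\begin{aligned}
\dot u_-&=rA_-^\top d,&\dot A_\pm&=r\,du_\pm^\top,&\dot d&=r(A_+u_++A_-u_-),\\
\dot u_+&=rA_+^\top d+\sqrt2\,qsB^\top y,\quad&\dot B&=\sqrt2\,qs\,yu_+^\top,\quad&\dot y&=\sqrt2\,qsBu_+.
\end{aligned}$$
The Gaussian initialization is invariant under the change to $\pm$ variables. We may therefore realize this system with strings in the letters $e_\pm,a_\pm,b,d,y$. Then all entries are nonnegative and nondecreasing as long as $r,s\ge0$.

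Write $|u|^2=|u_+|^2+|u_-|^2$. Differentiation shows that $|u|^2=|d|^2+|y|^2$ at all times, and that
$$A_+A_+^\top+A_-A_-^\top-dd^\top\qquad\text{and}\qquad A_-^\top A_--u_-u_-^\top$$
are constant. The first operator is at most $8\varepsilon^2I$. The second lies between $-\varepsilon^2I$ and $4\varepsilon^2I$.

It follows that $|A_-\hat u_-|^2\ge|u_-|^2-\varepsilon^2$, while the part of $A_-\hat u_-$ orthogonal to $d$ has squared norm at most $8\varepsilon^2$. Hence
$$\|A_\pm\|\le|d|+3\varepsilon,\qquad\|A_-\|\le|u_-|+2\varepsilon,\qquad f_-^2\ge|d|^2|u_-|^2\big(|u_-|^2-9\varepsilon^2\big).\tag{10}$$

**The frequent tasks separate the encoders.** Let $Z=\|B\|+|y|$. Let $t_1$ be the first time at which $F=1/2$, $G=1/2$ or $Z=4|d|$. It is finite, since $\dot F\ge c\varepsilon^4$ until then. Before $t_1$,
$$r,s\in[1/2,1],\qquad |d|,|u_-|\ge\varepsilon,\qquad |u|\le5|d|.$$

Use the clock $\tau=\int r|d|\,dt$, and denote derivatives in $\tau$ by primes. Put $h=f_-/|d|\ge0$. Positivity gives $f_-'\ge|d||u_-|^2$, and (10) gives $|d|'\le40|d|$. Thus
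$$(|u_-|^2)'=2h,\qquad h'\ge\varepsilon^2-40h.$$
So $|u_-|\ge4\varepsilon$ once $\tau$ exceeds an absolute constant. After that, (10) gives $|u_-|'\ge\sqrt{|u_-|^2-9\varepsilon^2}$. We conclude that $|u_-|\ge c_1\varepsilon e^\tau$ up to time $t_1$, for an absolute constant $c_1\le1$.

Next, $Z'\le15qZ$, so $Z\le3\varepsilon e^{15q\tau}$. Also $|d|\ge\varepsilon\max(1,c_1e^\tau/5)$. Take $q\le1/60$ so small that $3(5/c_1)^{15q}<4$. Then $Z<4|d|$ up to and including $t_1$.

The quantity $P=|u_+|+\|A_+\|$ satisfies $P'\le P+12qZ\le P+\varepsilon e^{\tau/4}$. Hence $P\le5\varepsilon e^\tau\le C|u_-|$. It follows that $|d|\le|u|\le C|u_-|$ and $F\le C|u_-|^3$.

Since $f_-\le2F\le1$, (10) also gives $|u_-|\le C$. Therefore $\varepsilon e^\tau\le C$, $Z\le C\varepsilon^{3/4}$ and $G\le C\varepsilon^{3/2}$. For small $\varepsilon$, the time $t_1$ must be the one at which $F=1/2$, and so $|u_-(t_1)|\ge c$.

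**The remaining path has bounded length.** From now on constants may depend on $q$, but not on $\varepsilon$. For $t\ge t_1$ we have $\mathcal L\le1/4+q$, so $F\ge0.4$. Since $F\le(|d|+3\varepsilon)|d||u|$ and $|d|\le|u|$, we get $|u|^2\ge|d||u|\ge0.2$.

The gradient of $\mathcal L$ in $(A_+,A_-)$ has norm $|r||d||u|$. Up to a constant, this bounds both $|r|$ and $|rA_+^\top d|$. Subtracting the latter term from $\dot u_+$ gives
$$|r|+|s||\nabla G|\le C|\nabla\mathcal L|.$$
The norms of the three partial gradients of $G$ have product at least $G^2/\sqrt2$, so $|\nabla G|\ge c|G|^{2/3}$. Therefore
$$|\nabla\mathcal L|\ge c\big(|r|+|s||G|^{2/3}\big)\ge c'\min\{\mathcal L,|\mathcal L-q|\}^{2/3}.\tag{11}$$
For the last inequality, use $\mathcal L\le r^2+s^2$ when $|s|\le1/2$, and $|\mathcal L-q|\le r^2+C|G|$ otherwise.

The reciprocal of the right side of (11) is integrable over $\mathcal L\in[0,1]$. Since $\dot{\mathcal L}=-|\nabla\mathcal L|^2$, the path after $t_1$ has length at most $C$. In particular,
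$$|u|\le C,\qquad |d|\ge c,\qquad\int_{t_1}^\infty|r||d|\,dt\le C.$$
By (10), $|\dot u_-|\le|r||d|(|u_-|+2\varepsilon)$. Grönwall's inequality then gives $|u_-|\ge c$ for all $t\ge t_1$, if $\varepsilon$ is small. By (10) and continuity, $f_-\ge c$ for all $t\ge t_1$.

**The training loss vanishes.** By (11), $\mathcal L$ decreases to $0$ or to $q$. It suffices to show that it falls below $q$.

Follow the flow from $t_1$ until $r=0$ or $G=1/2$. Positivity holds on this interval, so $G\ge G(t_1)>0$ and $\dot r\le-cr$. If $r$ reaches zero, or if the interval is infinite, then $\mathcal L<q$ eventually.

Otherwise $G$ reaches $1/2$. Since $\dot Z\le CZ$ and $Z(t_1)\le C\varepsilon^{3/4}$, this takes time at least $c\log(1/\varepsilon)$. At that moment $\mathcal L\le\varepsilon^{c'}+q/4<q$.

Hence $F,G\to1$, and $\limsup f_{w^*}=\limsup(F-f_-)\le1-c$. ∎

## D Theory on the Routing Task

**Setup.** The trained pairs form a connected bipartite graph of degree $\Delta<M$, with $M$ vertices on each side. We assume that its side-preserving automorphisms act transitively on edges. Let $P$ be its biadjacency matrix divided by $\Delta$, with singular values $1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_M$. Put $\delta=1-\lambda_2$.

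We train with the full batch and equal weights. The hidden matrix starts at zero. The $Mk$ encoder columns start mutually orthogonal with length $\varepsilon\le1$, and so do the $Mk'$ decoder rows. This requires $H\ge Mk'$, which holds for the dimensions used in [1].

**Theorem D.1.** *Fix $T\ge1+(\Delta\|\Sigma\|)^{1/3}$. There are $c,C,\eta_*>0$, depending only on $\Sigma$ and $T$, with the following property. For every positive schedule with $\sum_{n<N}\eta_n=T$ and $\eta=\max_n\eta_n\le\eta_*$, the error on each trained pair is at most $C\eta$, and*
$$c\,\lambda_2\exp\!\Big(-\frac{2\sqrt\Delta\,\delta\Lambda}{\lambda_2}\Big)\ \le\ \max_w\|F_w(N)-Y_w\|\ \le\ C\big(Me^{-2\delta\Lambda}+\eta\big).$$

*Proof.* **Exact dynamics.** Change basis in each domain so that every target is the diagonal matrix $\Sigma$, padded with zero rows. Different diagonal entries occupy orthogonal subspaces and evolve separately. The padded rows output zero and never move.

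Fix one diagonal entry $\sigma$. Collect its encoder and decoder vectors as the columns of $E_n,D_n\in\mathbb R^{H\times M}$, with $E_0=\varepsilon\bar E$ and $D_0=\varepsilon\bar D$. Let $B_n$ be its part of the hidden matrix. Write $U=\operatorname{orth}(P)$ and $|P|=(P^\top P)^{1/2}$, and let $\langle\cdot\rangle$ denote the average over the $M$ singular values. We claim that
$$E_n=\bar E\,\phi_n(|P|),\qquad D_n=\bar D\,\phi_n(|P^\top|),\qquad B_n=b_n\bar DU\bar E^\top$$
for polynomials $\phi_n$ and scalars $b_n$, with $\phi_0=\varepsilon$ and $b_0=0$.

In this form, the matrix of predictions is $b_nU\phi_n(|P|)^2$. By edge transitivity it takes a single value $f_n=b_n\langle\lambda\phi_n^2\rangle$ on the trained pairs.

Up to the factor $\Delta(\sigma-f_n)$, the negative hidden gradient is $\bar DU|P|\phi_n(|P|)^2\bar E^\top$, and the negative encoder gradient is $b_n\bar E|P|\phi_n(|P|)$. By transitivity, all columns of the latter have norm $b_n\nu_n$, where $\nu_n=\langle\lambda^2\phi_n^2\rangle^{1/2}$. The decoders behave in the same way.

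So the form is preserved. With $s_n=\operatorname{sign}(\sigma-f_n)$, we have $b_1=\eta_0$, $\phi_1=\varepsilon$, and
$$b_{n+1}=b_n+s_n\eta_n,\qquad\phi_{n+1}(\lambda)=\phi_n(\lambda)\big(1+s_n\eta_n\lambda/\nu_n\big)\qquad(n\ge1),\tag{12}$$
as long as $b_n$ is positive and $\phi_n$ is positive on $[0,1]$.

**Before the fit.** Put $t_n=\varepsilon+\eta_1+\dots+\eta_{n-1}$. The triangle inequality gives $\nu_n\le\langle\phi_n^2\rangle^{1/2}\le t_n$ at all times. Until $f_n$ first reaches $\sigma$, the polynomial $\phi_n$ is nondecreasing in $\lambda$. Cauchy–Schwarz and Chebyshev's association inequality then give
$$\nu_{n+1}-\nu_n\ge\eta_n\frac{\langle\lambda^3\phi_n^2\rangle}{\langle\lambda^2\phi_n^2\rangle}\ge\eta_n\frac{\langle\lambda^3\rangle}{\langle\lambda^2\rangle}\ge\eta_n\langle\lambda^2\rangle^{1/2}=\frac{\eta_n}{\sqrt\Delta}.\tag{13}$$
Thus $\nu_n\ge t_n/\sqrt\Delta$ in this phase. Since $f_n\ge b_n\nu_n^2$, our choice of $T$ ensures that $f_n$ reaches $\sigma$ by step $N$.

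In this phase, step $n$ multiplies $\phi(\lambda)/\phi(1)$ by
$$1-(1-\lambda)\frac{\eta_n}{\nu_n+\eta_n},\qquad\text{where}\quad\frac{\eta_n}{t_{n+1}}\le\frac{\eta_n}{\nu_n+\eta_n}\le\sqrt\Delta\,\frac{\eta_n}{t_{n+1}}.\tag{14}$$

**After the fit.** All weights have norm at most $T+1$, so each step changes $f_n$ by $O(\eta)$. If $f_n\ge\sigma/2$, then $b_n,\nu_n\ge c$, because $f_n\le b_n\nu_n(T+1)$. In that case (12) preserves positivity and moves $f_n$ in the direction $s_n$. By induction, $|f_n-\sigma|\le C\eta$ from the fit onward.

These later steps change each ratio $\phi(\lambda)/\phi(1)$ by a bounded factor in total. They also contribute $O(1)$ to $\Lambda$, since $t_n\ge\nu_n\ge c$.

**Test error.** Put $\omega_i=\phi_N(\lambda_i)^2/\phi_N(1)^2$. Use (14), together with $\log(1-\delta x)\ge-\delta x/\lambda_2$ for $0\le x\le1$. We obtain
$$\omega_i\le Ce^{-2\delta\Lambda}\quad(i\ge2),\qquad\omega_2\ge c\,e^{-2\sqrt\Delta\,\delta\Lambda/\lambda_2}.$$

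Let $Z=\sum_i\lambda_i\omega_i\ge1+\lambda_2\omega_2$. The matrix of predictions is the constant matrix with entries $f_N/Z$, plus a matrix with mean entry zero and norm at most $Mf_N\max_{i\ge2}\omega_i$. Since $Z-1\le M\max_{i\ge2}\omega_i$, the upper bound follows.

Some entry equals $f_N$, while the mean entry is $f_N/Z$. So the largest error is at least $f_N(1-1/Z)/2$, which gives the lower bound. ∎

**Consequences.** As $\eta\to0$ at fixed $\varepsilon$, we have $\Lambda\to\log(1+T/\varepsilon)$. The error in the flow limit therefore vanishes with $\varepsilon$.

For a non-increasing schedule, $\eta_n/t_{n+1}\le1/n$, so $\Lambda\le1+\log N$. On the cycle, $\Delta=2$ and $\delta\asymp M^{-2}$. A sufficiently small constant error then requires $N\ge\exp(\Omega(M^2))$.

With $\eta_n=\min(2^n\varepsilon,\eta)$, each warm-up step adds at least $1/2$ to $\Lambda$. For a suitable $\varepsilon$, the error on the cycle is $O(\eta)$ after $O(M^2\log(M/\eta)+1/\eta)$ steps.

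Now fix a graph with $\delta\le1/2$, and take $\eta_n=\varepsilon=T/N$. The fit takes order $N$ steps. Before it, the first ratio in (13) tends to $1$ as $n$ grows, so $\nu_n/t_n\to1$. By (14), the error is $N^{-2\delta+o(1)}$. For the cycle with $M=7$, $2\delta=0.198\ldots$

Finally, the hidden matrix has rank $k\cdot\operatorname{rank}P$ at every step $n\ge1$. For that cycle and $k=4$, this is $28$.

## E Questions and Answers

- **What if the modules are concatenated before orthogonalization?** This choice is raised in [1] for attention heads. In the setting of Appendix D, stack all encoders into one matrix and all decoders into another. The computation leading to (12) then gives $\phi_{n+1}(\lambda)=\phi_n(\lambda)+s_n\eta_n$ for every $\lambda>0$. The predictions remain proportional to $U$, so warm-up does not help. On the cycle with $M$ odd, Fourier diagonalization gives the entry $\sin(\pi x/2)/(M\sin(\pi x/2M))$ of $U$ at graph distance $x$. For $M=7$, the nearest unseen pairs receive about $-0.36$ times the correct output.

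- **Does Theorem B.1 need an exact SVD?** Not when $\Sigma=I$. Each limiting gradient then has $k$ equal nonzero singular values. Frobenius normalization followed by a Newton–Schulz polynomial $\chi$ returns $\chi(k^{-1/2})$ times its polar factor, and this map is continuous at nonzero gradients. If $\chi(k^{-1/2})>0$, the theorem holds after rescaling the learning rates.
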